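\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\SW}{\mathit{SW}}

\title{The Paradox of Choice in Friendship Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social network with multiple products, offering one more product to one agent can make everybody worse off. The known examples use one-way influence, unequal weights and individually tailored product sets. We ask whether the paradox survives when the graph is undirected and all agents have the same threshold for all products.

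Suppose there are at least three products. If an agent's payoff is the number of friends who share her product minus $\tau$, then an inevitable strict loss for everybody can occur exactly when $\tau>2$ and $\tau\neq 3$. For these $\tau$ a single linear inequality determines which lists of bounded payoffs before and after the change can arise, up to a bounded number of additional agents. In particular, a constant fraction of the agents must give up all products, and we find the best constant. If the payoff is the fraction of friends who share the product minus $q$, and after the addition everybody has access to all $m$ products, then such a loss can occur exactly when $1/m<q<1/2$.
\end{abstract}

\section{Introduction}

The Braess paradox shows that a new road can lengthen the journey of every driver. Apt, Markakis and Simon \cite{AMS} found a counterpart in social networks with multiple products. There each agent adopts a product or abstains, and profits from the neighbours who adopt the same product. They call a network \emph{vulnerable} if offering one more product to one agent can lead from a Nash equilibrium to a worse one. They asked whether it can happen that every improvement path makes every agent strictly worse off. Apt and Simon \cite{AS} gave an example for the variant in which abstaining is forbidden, and Raskin and Nikitenkov \cite{RN} then solved the original problem.

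All these examples use one-way edges, unequal weights, and product sets that vary from agent to agent. One-way edges are a powerful tool, since along them an agent can harm others at no cost to herself. Friendship, however, is usually mutual, and an agent who deserts her friends also loses their company. This suggests a question that, to our knowledge, has not been considered.
\begin{quote}
\emph{Can a new option make everybody worse off when friendships are mutual and all agents and all products are alike? If so, how much harm can it do?}
\end{quote}
There is a good reason to expect a negative answer. On an undirected graph with equal weights, a profitable change of product raises the social welfare by twice the gain of the deviating agent, see, e.g., \cite{AKRSS}. So if abstaining is forbidden, there is no paradox.

Our main contribution is to show that the option to abstain brings the paradox back, and to determine exactly for which thresholds. We consider undirected graphs with one common threshold, which also applies to the added product. In a \emph{counting network} the payoff for a product is the number of friends who use it minus $\tau$. In an \emph{equitable network} it is the fraction of friends who use it minus $q$. For each number $m\geq 3$ of products we prove the following.
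\begin{itemize}
\item Counting networks with the strongest form of the paradox exist iff $\tau>2$ and $\tau\neq 3$. For $\tau\leq 2$ no form of vulnerability occurs. For $\tau=3$ only the weak forms occur, in which some payoffs may stay the same.

\item For $\tau>2$, $\tau\neq3$, the payoffs before and after a strict loss for everybody satisfy one linear inequality. Apart from integrality it is the only constraint, provided the payoffs are bounded and a bounded number of agents may be added. For instance, if $\tau$ is not an integer, then more than a $1/\lfloor\tau\rfloor$ fraction of the agents end up with no product, and this constant is optimal.

\item Equitable networks with the strongest form of the paradox exist iff $q<1/2$. If we require that after the addition everybody has access to every product, then they exist iff $1/m<q<1/2$. So the dangerous range of thresholds grows with the number of products on the market.
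\end{itemize}
In our counting networks a single agent lacks a single product, and there is no other restriction. Lifting it triggers exactly one improvement path. At its end this agent does not use the new product, so withdrawing the product repairs nothing. Thus the vulnerability result of \cite{RN} holds even without one-way edges, unequal weights and tailored product sets, and in a game that has an exact potential, as congestion games do.

The model goes back to \cite{AM} and the games to \cite{SA}. Our construction shares with that of \cite{RN} the plan of passing a signal through long chains of agents, one product after another. With one product, agents dropping out of a counting network perform the unravelling to a $k$-core studied by Bhawalkar et al.\ \cite{BKLRS}, and our welfare bound extends the usual count of the edges lost in that process. The role of the value $1/2$ for fractional thresholds is familiar from the work of Morris \cite{Mor}.

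Section~\ref{sec:prelim} recalls the definitions. In Section~\ref{sec:count} we classify the thresholds of counting networks, using a construction given in Section~\ref{sec:relay}. In Section~\ref{sec:loss} we determine the attainable losses, and in Section~\ref{sec:equi} we treat equitable networks. Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Strategic games}

Consider a finite strategic game with payoff functions $p_1,\ldots,p_n$. A strategy $s_i'$ is a \bfe{better response} of player $i$ in a joint strategy $s$ if $p_i(s_i',s_{-i})>p_i(s)$. The change to it is a \bfe{profitable deviation}, written $i:s_i'$. A \bfe{Nash equilibrium} is a joint strategy in which nobody has a better response. An \bfe{improvement path} is a maximal sequence of profitable deviations.

The \bfe{social welfare} of $s$ is $\SW(s):=\sum_i p_i(s)$. We write $s>_s s'$ if $p_i(s)>p_i(s')$ for all $i$. We write $s>_w s'$ if $p_i(s)\geq p_i(s')$ for all $i$, with at least one strict inequality.

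\subsection{Friendship networks}

Fix a finite simple undirected graph without isolated nodes. Its nodes are the \bfe{agents}, and adjacent agents are \bfe{friends}. There are $m$ \bfe{products} $t_1,\ldots,t_m$, and agent $i$ has a non-empty set $P(i)$ of products available to her. Her strategies are the elements of $P(i)$ and the strategy $t_0$ of \bfe{abstaining}, which yields the payoff $0$.

The \bfe{support} of a product $t$ at agent $i$ in a joint strategy $s$, denoted by $n_i(t,s)$, is the number of friends of $i$ who use $t$ in $s$. We consider two ways of defining the payoff of an agent $i$ who uses a product $t$.
\begin{itemize}
\item In a \bfe{counting network} with threshold $\tau>0$,
\[
p_i(s):=n_i(t,s)-\tau .
\]
\item In an \bfe{equitable network} with threshold $q\in(0,1]$,
\[
p_i(s):=\frac{n_i(t,s)}{\deg(i)}-q .
\]
\end{itemize}
We call both \bfe{friendship networks}, and denote the game of a network $\snet$ by $\game(\snet)$.

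Both are social networks in the sense of \cite{AMS}, with each friendship read as two opposite edges. For a counting network take all weights equal to a sufficiently small $w$ and all thresholds equal to $\tau w$, and measure the payoffs in units of $w$. For an equitable network, a term taken from \cite{SA}, give each edge into $i$ the weight $1/\deg(i)$.

We call a deviation a \bfe{switch} if it is from a product to a product, a \bfe{quit} if it is to $t_0$, and a \bfe{join} if it is from $t_0$. We denote by $W(s)$ the number of pairs of friends who use the same product in $s$.

\subsection{Vulnerability}

An \bfe{expansion} $\snet'$ of $\snet$ is obtained by adding one product to the product set of one agent. The payoffs in $\snet'$ are given by the same formula, with the same threshold. We call the expansion \bfe{completing} if in $\snet'$ all $m$ products are available to all agents.

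Let $Y\in\{w,s\}$. Following \cite{AMS}, $\snet$ is $\exists Y$-\bfe{vulnerable} (respectively, $\forall Y$-\bfe{vulnerable}) if there are a Nash equilibrium $s$ of $\game(\snet)$ and an expansion $\snet'$ such that some (respectively, every) improvement path from $s$ in $\game(\snet')$ ends in a Nash equilibrium $s'$ with $s>_Y s'$. The strongest of these four notions is $\forall s$ and the weakest is $\exists w$. With two products no network is $\forall w$-vulnerable \cite[Theorem 6]{AMS}.

Our examples have a stronger property. We call an expansion $\snet'$ \bfe{fatal} if for some Nash equilibrium $s$ of $\game(\snet)$
\begin{itemize}
\item exactly one improvement path in $\game(\snet')$ starts in $s$, and it is finite,
\item its last element $s'$ is a Nash equilibrium of both games, and $s>_s s'$.
\end{itemize}

Payoffs in a Nash equilibrium are non-negative. So if $s>_s s'$ for a Nash equilibrium $s'$, then in $s$ all payoffs are positive and nobody abstains.

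Three other types of paradox are studied in \cite{AMS}. Two of them, fragile and unsafe networks, require an infinite improvement path. They are excluded by the standard potential argument \cite{MS}.

\begin{note}\label{note:fip}
In a friendship network every improvement path is finite.
\end{note}
\begin{proof}
Let $\tau_i:=\tau$ in a counting network and $\tau_i:=q\deg(i)$ in an equitable one. A deviation of $i$ changes $W(s)-\sum_{j:\,s_j\neq t_0}\tau_j$ by the change of $p_i$, multiplied in the second case by $\deg(i)$.
\end{proof}

The third type, in which removing a product helps everybody, occurs in counting networks for every threshold.

\begin{example}
Let $h>\tau$ be an integer. Take two cliques $U$ and $U'$ of size $h+1$, joined by all edges except a perfect matching. The agents in $U$ have the product set $\{t_1,t_2\}$ and use $t_1$. Those in $U'$ have the product set $\{t_2\}$ and use $t_2$. This is a Nash equilibrium.

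Now take $t_1$ away from one agent of $U$ and let her choose anew. The agents in $U'$ never move. At every other agent of $U$ the support of $t_1$ is now at most $h-1$, while the support of $t_2$ is at least $h$ throughout $U$. So every improvement path ends with everybody using $t_2$, and all payoffs rise from $h-\tau$ to $2h-\tau$. \hfill$\Box$
\end{example}

From now on we study vulnerability only.

\section{Counting networks}\label{sec:count}

We call a threshold $\tau$ \bfe{admissible} if $\tau>2$ and $\tau\neq 3$.

\begin{theorem}\label{thm:count}
Consider counting networks with threshold $\tau$ and $m\geq3$ products.
\begin{enumerate}[(i)]
\item If $\tau\leq 2$, then none of them is $\exists w$-vulnerable.
\item If $\tau=3$, then none of them is $\exists s$-vulnerable, but some are $\forall w$-vulnerable.
\item If $\tau$ is admissible, then some of them have a fatal completing expansion, and so are $\forall s$-vulnerable.
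\end{enumerate}
\end{theorem}

Throughout the paper we use the notation
\[
\ell:=\lceil\tau\rceil-1,\qquad h:=\lfloor\tau\rfloor+1,\qquad r:=h-\ell,\qquad \beta:=2\ell-\tau,\qquad \rho:=2\ell-h+1 .
\]
A product yields a negative payoff iff its support is at most $\ell$, and a positive payoff iff its support is at least $h$. If $\tau$ is not an integer, then $r=1$ and $\rho=\lfloor\tau\rfloor$. Otherwise $r=2$ and $\rho=\tau-2$. The threshold is admissible iff $\ell\geq r+1$.

We need two lemmas. The first one says that welfare can be destroyed only by quitting, and only in limited amounts.

\begin{lemma}\label{lem:welfare}
Let $s$ be a Nash equilibrium of a counting network with $n$ agents, and let an improvement path in an expansion lead from $s$ to $s'\neq s$. Let $Q$ be the number of abstaining agents in $s'$ minus their number in $s$. Then
\begin{equation}\label{eq:welfare}
\SW(s)-\SW(s')\leq\beta Q-2 .
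\end{equation}
If moreover $s>_s s'$, then $n+2\leq\rho Q$.
\end{lemma}
\begin{proof}
Let $Z$ denote the number of abstaining agents, so that $\SW=2W-\tau(n-Z)$. Consider the quantity $\SW+\beta Z$.
\begin{itemize}
\item A profitable switch increases $W$, so it increases this quantity by at least $2$.
\item A profitable quit from a product with support $d$ has $d\leq\ell$. It changes the quantity by $\tau-2d+\beta=2(\ell-d)\geq0$.
\item A profitable join to a product with support $d$ has $d\geq h$. It changes the quantity by $2(d-\ell)\geq2$.
\end{itemize}
The first deviation is not a quit, because quitting was possible before the expansion. This proves \eqref{eq:welfare}.

If $s>_s s'$, then nobody abstains in $s$. Each of the $Q$ agents who abstain in $s'$ loses at least $h-\tau$, and each other agent loses at least $1$. Hence $(h-\tau)Q+n-Q\leq(2\ell-\tau)Q-2$, which is the second claim.
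\end{proof}

The second lemma is proved in the next section.

\begin{lemma}\label{lem:relay}
For each admissible $\tau$ and each $m\geq3$ there is a counting network with threshold $\tau$ and $m$ products that has a fatal completing expansion whose improvement path contains no joins.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
$(i)$ If $\tau\leq1$, then $\ell=0$. A profitable quit then raises the social welfare by $\tau$, and profitable switches and joins raise it as well. So $s>_w s'$ is impossible.

Let $1<\tau\leq2$, so that $\beta=2-\tau\geq0$, and suppose that $s>_w s'$. In the Nash equilibrium $s$ each user of a product has at least two friends who use it, so her payoff is at least $\beta$. At least $Q$ agents use a product in $s$ and abstain in $s'$, and nobody gains. Hence $\SW(s)-\SW(s')\geq\beta Q$, contrary to \eqref{eq:welfare}.

$(ii)$ Here $\rho=1$. So by Lemma~\ref{lem:welfare} $s>_s s'$ would imply $n+2\leq Q$, which is impossible.

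For the second claim take the network of Lemma~\ref{lem:relay} for the threshold $5/2$, and raise the threshold to $3$. The profitable switches and quits stay the same, and no new join becomes profitable. So $s$ is still a Nash equilibrium and the same path is still the only improvement path from it. The agents who end with a product lose at least $1$, and there are such agents (the anchors of the next section). The others go from a non-negative payoff to $0$. Hence $s>_w s'$.

$(iii)$ This follows from Lemma~\ref{lem:relay}.
\end{proof}

\section{Relay networks}\label{sec:relay}

We now construct the network of Lemma~\ref{lem:relay}, which we call a \bfe{relay}. By Lemma~\ref{lem:welfare} the harm has to come from long sequences of quits. Such a sequence stays within the users of one product. To start it among the users of another product, one of them has to be lured away. This benefits both her and the friends she joins, and these gains have to be taken back later. We therefore let the process run through all products and then visit the first one again.

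Fix an admissible $\tau$ and $m\geq3$. Recall that $\ell\geq r+1\geq2$. Take any integer $N\geq(3m+2)(h+1)$, so $N\geq44$, and let $L:=3N$. We put $t_{m+1}:=t_1$ and $t_{m+2}:=t_2$.

\subsection{The agents and their moves}

For each product $t$ there are $N$ \bfe{anchors} of $t$, who use $t$ and never move. Further, there are $m+1$ \bfe{rounds}. The agents of round $j$ initially use $t_j$. They are
\begin{itemize}
\item a \bfe{leader} $a_j$,
\item a \bfe{deputy} $b_j$, present only if $r=2$,
\item the \bfe{followers} $f_{j,1},\ldots,f_{j,L}$,
\item a \bfe{messenger} $c_j$, present only if $j\leq m$.
\end{itemize}
This defines the initial joint strategy $s$. We call the leaders, deputies and messengers \bfe{switchers}. There are at most $3m+2$ of them.

The \bfe{script} is the following sequence of deviations, performed for $j=1,\ldots,m+1$ in turn:
\begin{gather*}
a_j:t_{j+1},\quad b_j:t_{j+1},\quad f_{j,1}:t_0,\ \ldots,\ f_{j,L-1}:t_0,\\
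a_{j-1}:t_0,\quad f_{j,L}:t_0,\quad c_j:t_{j+2}.
\end{gather*}
Entries that refer to a non-existent agent are omitted. Let $s'$ be the resulting joint strategy.

In $\snet'$ all products are available to all agents. The network $\snet$ differs from it only in that $t_2\notin P(a_1)$.

\subsection{The friendships}

The anchors of each product form a clique. The other edges are added in four steps.
\begin{enumerate}[(E1)]
\item In the list $a_j,b_j,f_{j,1},\ldots,f_{j,L}$ (without $b_j$ if $r=1$), any two agents at distance at most $r$ are friends.

\item For $j\leq m$ the messenger $c_j$ is a friend of $f_{j,L}$ and of $a_{j+1}$. For $j\leq m$ the leader $a_j$ is a friend of the last $2r+1$ followers of round $j+1$, whom we call her \bfe{hosts}.

\item Each host and each messenger gets three further friends among the followers of her own round. Each of $a_{m+1}$ and $b_{m+1}$ gets three further friends among the followers of round $1$. We call these followers \bfe{donors}. They are chosen among the $f_{j,k}$ with $3\leq k\leq L-7$, and nobody is chosen twice. This is possible, since a round needs at most $3(5+1+2)=24$ donors.

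\item Each follower of round $j$ gets as many anchors of $t_j$ as friends as are needed to make the support of $t_j$ equal to $\ell$ just before she quits. Each switcher, say from $t$ to $t'$, gets as many anchors of $t$ and of $t'$ as are needed to make their supports equal to $h$ and $h+1$, respectively, just before she switches.
\end{enumerate}

We have to check that (E4) never asks for a negative number of anchors. Consider a follower of round $j$ just before she quits. Her friends from (E1)--(E3) who use $t_j$ are at most $r$ successors in the list and at most one more agent. That agent is the one she was assigned to if she is a donor, $a_{j-1}$ if she is a host other than $f_{j,L}$, and $c_j$ if she is $f_{j,L}$. This makes at most $r+1\leq\ell$ friends.

For the switchers the numbers are as follows, where $[\cdot]$ equals $1$ if the condition holds and $0$ otherwise.
\[
\begin{array}{c|c|c}
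 & \text{anchors of } t & \text{anchors of } t'\\ \hline
a_j & \ell & h+1-[j\geq2]-(2r+1)[j\leq m]\\
b_j & \ell & h\\
c_j & h & h+1
\end{array}
\]
The upper right entry is at least $h-2r-1=\ell-r-1\geq0$.

In (E4) we hand out the anchors of each product in cyclic order, first to the switchers and then to the followers, round by round. By the choice of $N$, each anchor is then a friend of at most one switcher. In each round at least $L-29\geq2N$ followers are neither donors nor among the last five, and each of them takes $\ell-r\geq1$ anchors. So each anchor of $t_j$ is a friend of at least two followers of round $j$.

\begin{example}
Let $\tau=5/2$ and $m=3$, so that $\ell=2$, $h=3$ and there are no deputies. The followers of a round form a path, and a typical follower has one more friend, an anchor.

The leader $a_1$ has three friends who use $t_1$ and four who use $t_2$. Once $t_2$ is available she switches to it. This leaves $f_{1,1}$ with two friends who use $t_1$, so she quits, and the path unravels. At its end $c_1$ switches to $t_3$. This lures $a_2$ from $t_2$ to $t_3$, and the second path unravels. It contains the hosts of $a_1$, so $a_1$ loses her new company and quits. In the same way rounds $3$ and $4$ make $a_2$ and $a_3$ quit. The last leader $a_4$ keeps her new product, with support $4$. But she started with support $6$, before her donors left in round $1$. \hfill$\Box$
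\end{example}

\subsection{The improvement path}

We use the following immediate consequences of the definition of the payoffs.

\begin{note}\label{note:br}
Consider an agent of a counting network to whom all products are available.
\begin{enumerate}[(i)]
\item If she uses a product with support at least $\ell+1$, then her better responses are the products with a larger support.
\item If she uses a product with support $\ell$ and no product has a larger support, then her only better response is $t_0$.
\item If she abstains and all supports are at most $\ell$, then she has no better response.
\end{enumerate}
\end{note}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
We follow the script in $\game(\snet')$ and show three things for each agent. At her turn the scripted move is her only better response. At all other times, including the end, she has no better response. Finally, she is strictly worse off in $s'$ than in $s$.

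\medskip\noindent\emph{Anchors.}
The product of an anchor always has support at least $N-1\geq\ell+1$, and every other product has support at most $1$. So she never has a better response. Her product loses at least two followers among her friends and gains at most one switcher, so her payoff decreases.

\medskip\noindent\emph{Followers.}
Let $f$ be a follower of round $j$. At most two of her friends are switchers, and the others use only $t_j$ and $t_0$. So every product other than $t_j$ always has support at most $2\leq\ell$.

If $f$ is not a host, then in $s$ the product $t_j$ is used by the $\ell$ friends counted in (E4) and by her $r$ predecessors in the list. If she is a host, then one of those $\ell$ friends may be $a_{j-1}$, who does not use $t_j$ in $s$, but $f$ also has three donors. In both cases the initial support of $t_j$ is at least $h$. So her payoff falls from a positive value to $0$. No friend of $f$ leaves $t_j$ before round $j$, so until then she has no better response.

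The only friend of $f$ who can move to $t_j$ is $a_{j-1}$, and this happens in round $j-1$. So from the start of round $j$ the support of $t_j$ does not increase. It equals $\ell$ at the turn of $f$, and the preceding move is made by a friend who leaves $t_j$. Hence it is at least $\ell+1$ before her turn and at most $\ell$ afterwards. Now Note~\ref{note:br} applies.

\medskip\noindent\emph{Switchers, up to the switch.}
Consider a switcher from $t$ to $t'$. Any third product always has support at most $1$: among the friends of $a_j$ only $c_{j-1}$ uses one, among those of $c_j$ only $a_{j+1}$, and among those of $b_j$ nobody. Each friend who switches does so to $t'$, so the support of $t$ never increases. No friend leaves $t'$ before the switch, so until then the support of $t'$ does not decrease.

At her turn the two supports are $h$ and $h+1$, so $t'$ is her only better response. Unless she is $a_1$, who moves first, the preceding move is made by a friend who leaves $t$ or adopts $t'$. This friend is $c_{j-1}$ for $a_j$, $a_j$ for $b_j$, and $f_{j,L}$ for $c_j$. So at all earlier times the support of $t$ is at least $h$ and at least that of $t'$, and she has no better response.

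\medskip\noindent\emph{Switchers, after the switch.}
The support of $t$ is now at most $h$. Each deputy, each messenger and $a_{m+1}$ has at least $h$ anchors of $t'$ as friends, so none of them has a better response again. The support of the product they use changes as follows, so they all lose.
\[
\begin{array}{c|c|c|c|c}
 & b_j\ (j\leq m) & b_{m+1} & a_{m+1} & c_j\\ \hline
\text{in } s & h+1 & h+4 & h+3 & h+4\\
\text{in } s' & h & h+1 & h+r & \leq h+2
\end{array}
\]

It remains to consider $a_j$ with $j\leq m$. During the rest of round $j$ the support of $t'$ is at least $h+1$. At the end of this round it equals $h+r=\ell+2r$, and from then on the support of $t$ equals $\ell$. In round $j+1$ the support of $t'$ falls by one whenever one of her hosts quits. It reaches $\ell$ when the $2r$-th host $f_{j+1,L-1}$ quits, and this is exactly when the script lets $a_j$ quit. By Note~\ref{note:br} she has no better response between her two moves, only $t_0$ at her second turn, and none afterwards. Her payoff falls from $h-\tau>0$ to $0$.

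\medskip
So the script is the only improvement path from $s$ in $\game(\snet')$. It contains no joins, and $s>_s s'$. The only profitable deviation from $s$ is $a_1:t_2$, so $s$ is a Nash equilibrium of $\game(\snet)$. Since $a_1$ abstains in $s'$, the joint strategy $s'$ is a Nash equilibrium of $\game(\snet)$, too.
\end{proof}

For later use we record two facts. The first was shown in the above proof, and the second follows by counting the edges in (E1)--(E4).

\begin{note}\label{note:relay}
\mbox{}
\begin{enumerate}[(i)]
\item Throughout the script, the product that an agent currently uses has support at least $\ell$, and a product that she never uses has support at most $2$.
\item A follower has between $h$ and $h+4$ friends. A switcher has between $2h+1$ and $2h+6$ friends.
\end{enumerate}
\end{note}

\section{Attainable losses}\label{sec:loss}

We now ask how much harm an expansion can do and how the harm can be distributed. Fix an admissible $\tau$, so that $\beta>0$.

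By a \bfe{loss} we mean a pair $(x,y)$ with $x>y\geq0$ such that $x+\tau$ is an integer, and either $y=0$ or $y+\tau$ is an integer. If $s>_s s'$ and $s'$ is a Nash equilibrium, then each pair $(p_i(s),p_i(s'))$ is a loss. We define the \bfe{surplus} of a list of losses $(x_1,y_1),\ldots,(x_n,y_n)$ as
\[
\sigma:=\beta\cdot|\{i\mid y_i=0\}|-\sum_{i=1}^n(x_i-y_i).
\]

\begin{theorem}\label{thm:loss}
Consider counting networks with an admissible threshold $\tau$ and $m\geq3$ products.
\begin{enumerate}[(i)]
\item If after an expansion some improvement path leads from a Nash equilibrium $s$ to $s'$ with $s>_s s'$, then the list of the losses of all agents has surplus at least $2$.

\item For every $M>0$ there is a constant $C=C(\tau,m,M)$ with the following property. Let $(x_1,y_1),\ldots,(x_n,y_n)$ be a list of losses with all $x_i\leq M$ and with surplus $\sigma\geq0$. Then some network with at most $n+C$ agents has a fatal completing expansion in which the payoff of agent $i$ falls from $x_i$ to $y_i$, for $i=1,\ldots,n$. In this network nobody has more than $C+\sigma$ friends.
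\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ This follows from \eqref{eq:welfare}, since an abstaining agent has payoff $0$.

\medskip\noindent
$(ii)$ We attach the agents $1,\ldots,n$ to the end of a relay. All new agents have access to all products and initially use $t_1$. Let $D:=\lceil M+\tau\rceil$ and $d_i:=x_i+\tau$, so that $h\leq d_i\leq D$.
\begin{itemize}
\item If $y_i=0$, we call $i$ a \emph{leaver} and define her \emph{demand} as $e_i:=d_i-\ell$.
\item Otherwise we call $i$ a \emph{stayer}, put $d_i':=y_i+\tau\geq h$, and define her demand as $e_i:=d_i-d_i'$.
\end{itemize}
All demands lie between $1$ and $D$. We divide the stayers with $d_i'=d$ into cliques of size $d+1$, for each $d$. To fill the incomplete cliques we add fewer than $D^2$ further stayers in total, each with demand $1$.

Take a relay with the least permitted $N$ such that $2N\geq\ell D+D^2$. Delete all edges between the anchors and the followers of round $m+1$, and for each deleted edge give its follower a \emph{stub}. There are at least $2N$ stubs, nobody owns more than $\ell$, and the last mover $f_{m+1,L}$ owns exactly $\ell$.

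We now process the leavers in the order of non-decreasing demand, and then the stayers. To process agent $i$ we make her a friend of $e_i$ different owners of stubs, each of whom gives up one stub. If $i$ is a leaver, we include among these owners the previous leaver, or $f_{m+1,L}$ if $i$ is the first one, and afterwards we give $i$ exactly $\ell$ stubs.

We claim that there are always enough owners. A leaver changes the number of stubs by $\ell-e_i=\beta-x_i$, and a stayer changes it by $-e_i$. In our order the non-negative changes precede the negative ones, and the sum of all changes is at least $\sigma-D^2\geq-D^2$. So there are always at least $2N-D^2\geq\ell D$ stubs, and hence at least $D$ owners.

At the end at most $\ell L+\sigma$ stubs remain. We replace the remaining stubs of each owner by edges to different anchors of $t_1$. Since $N$ and $D$ depend only on $\tau$, $m$ and $M$, the bounds on the numbers of agents and friends follow.

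Extend the script by letting the leavers quit in the order in which they were processed. We check the same three claims as in the proof of Lemma~\ref{lem:relay}.
\begin{itemize}
\item During the original script the new agents use $t_1$, just as the anchors of $t_1$ do. So all followers and switchers see the same supports as before. Afterwards the only ones among them who are affected are followers of round $m+1$. They abstain, and their supports can only decrease.

\item The argument for the anchors is unchanged. Each anchor of $t_1$ keeps two followers of round $1$ as friends, and her new friends start with $t_1$ and then quit.

\item The friends of a leaver $i$ use only $t_1$ and $t_0$. Exactly $e_i$ of them quit before her, one of them immediately before her, and the other $\ell$ still use $t_1$ at her turn. So the support of $t_1$ starts at $d_i$, is at least $\ell+1$ before her turn, equals $\ell$ at her turn, and is at most $\ell$ afterwards. Note~\ref{note:br} applies, and her payoff falls from $x_i$ to $0$.

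\item At a stayer $i$ the support of $t_1$ falls from $d_i'+e_i$ to $d_i'\geq h$, and all other supports are $0$. So she never has a better response, and her payoff falls as required.
\end{itemize}
Hence the expansion is fatal.
\end{proof}

In particular, we can say exactly what share of the agents has to leave the market. Recall that $\rho=\lfloor\tau\rfloor$ if $\tau$ is not an integer and $\rho=\tau-2$ otherwise.

\begin{corollary}
Consider counting networks with an admissible threshold $\tau$ and $m\geq3$ products. Whenever an expansion leads from a Nash equilibrium to one that is strictly worse for everybody, the fraction of the agents who end up abstaining exceeds $1/\rho$. Conversely, every number in $[1/\rho,1]$ is a limit of such fractions for fatal completing expansions.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:welfare}. For the second one take $k$ copies of the loss $(h-\tau,0)$ and $k'$ copies of the loss $(h+1-\tau,h-\tau)$. The surplus is $(\rho-1)k-k'$. So Theorem~\ref{thm:loss}$(ii)$ applies, with one constant $C$, whenever $0\leq k'\leq(\rho-1)k$. As $k$ grows, the fraction of abstaining agents is $k/(k+k')+o(1)$.
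\end{proof}

For example, with $\tau=5/2$ a new option can hurt everybody only by driving more than half of the agents out of the market, and any share above one half is enough in a suitable network.

\section{Equitable networks}\label{sec:equi}

In counting networks the critical thresholds are the same for all $m\geq3$. In equitable networks the number of products does matter, once all of them become available to everybody.

\begin{theorem}\label{thm:equi}
Consider equitable networks with threshold $q$ and $m\geq3$ products.
\begin{enumerate}[(i)]
\item If $q\geq1/2$, then none of them is $\exists w$-vulnerable.
\item If $q<1/2$, then some of them have a fatal expansion.
\item Some of them are $\forall s$-vulnerable by means of a completing expansion iff
\[
\frac1m<q<\frac12 .
\]
In this range the completing expansion can be chosen to be fatal.
\end{enumerate}
\end{theorem}

\begin{proof}
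$(i)$ In a Nash equilibrium each user of a product shares it with at least a $q$ fraction of her friends. As long as this holds, no user of a product has a better response, even after an expansion, because $q\geq1/2$. A profitable join preserves this property. So all deviations on an improvement path are joins, and no payoff ever decreases.

\medskip\noindent
$(ii)$ Choose an integer $\Delta$ such that $\tau:=q\Delta$ is not an integer, $\tau>2$ and $2h+6\leq\Delta$. There are arbitrarily large such $\Delta$, since $h\leq q\Delta+1$, $q<1/2$, and $q\Delta$ is not an integer for at least one of any two consecutive values of $\Delta$. Let $K:=4(m+1)\Delta$, and take the graph of a relay for $\tau$ and $m$ with $N>K$.

Call a product \emph{foreign} to an agent if she never uses it in the script. As $m\geq3$, every agent has a foreign product. By Note~\ref{note:relay}$(ii)$ each follower and each switcher has at most $\Delta$ friends. We raise this number to exactly $\Delta$ by giving her anchors of foreign products as new friends. We continue to hand out the anchors of each product in cyclic order.

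Consider the equitable network on this graph. The payoff of a follower or a switcher $i$ for a product $t$ is now $(n_i(t,\cdot)-\tau)/\Delta$, and the supports of her non-foreign products are the same as in the relay. So, foreign products aside, she has the same better responses as in the relay, and she ends strictly worse off.

There are at most $(m+1)(3N+3)\leq4(m+1)N$ followers and switchers. So, by the cyclic order, each anchor is a friend of at most $K\leq N-1$ of them. Hence at least half of her friends always use her product, and she never has a better response. Her new friends never use her product, so she still ends strictly worse off.

Now let the product set of each agent in $\snet'$ consist of her non-foreign products, and obtain $\snet$ by removing $t_2$ from $P(a_1)$. Then the script is the only improvement path from $s$, and as in the proof of Lemma~\ref{lem:relay} the expansion is fatal.

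\medskip\noindent
$(iii)$ Let $1/m<q<1/2$. Since $\ell\geq q\Delta-1$, in the above construction we can also ensure that $\Delta\leq m(\ell-2)$. A follower or a switcher who uses $k\in\{1,2\}$ products has at least $kh\geq k(\ell-2)$ friends in the relay, by Note~\ref{note:relay}$(ii)$. So we can raise this number to $\Delta$ using at most $\ell-2$ anchors of each of her $m-k$ foreign products.

By Note~\ref{note:relay}$(i)$ each of her foreign products then always has support at most $\ell$. So it is worse than abstaining and no better than a product that she currently uses. Consequently it is never a better response. The argument for the anchors did not depend on their product sets. So we can make all products available to all agents in $\snet'$, and the expansion remains fatal.

For the converse, by $(i)$ it suffices to consider $q\leq1/m$. Suppose that a Nash equilibrium $s$ and a completing expansion witness $\forall s$-vulnerability. Then nobody abstains in $s$. Whenever nobody abstains, a most popular product among the friends of an agent is used by at least a $1/m$ fraction of them. It is available to her and yields a non-negative payoff, so it is a best response. Hence some improvement path from $s$ consists of switches only.

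By Note~\ref{note:fip} this path ends, say in $s'$. Each switch increases $W$, so
\[
\sum_i n_i(s_i',s')=2W(s')\geq2W(s)=\sum_i n_i(s_i,s).
\]
Therefore $p_i(s')\geq p_i(s)$ for some agent $i$, which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conc}

We showed that the strongest form of the paradox of choice needs neither one-way influence nor differences between the thresholds of agents or products. In counting networks it does need a constant fraction of the agents to give up all products. We determined the thresholds for which it occurs in both kinds of friendship networks. For counting networks we also determined the losses it can cause, for bounded payoffs and up to a bounded number of additional agents.

Some questions remain. We made no attempt to keep the relay small: for $\tau=5/2$ and three products it has $667$ agents. It would be interesting to know how few agents, and how few friends per agent, suffice. Further, in our initial equilibria some leaders are indifferent between two products, and we did not study the variant in which the initial equilibrium has to be strict.

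Finally, for $q\leq1/m$ the proof of Theorem~\ref{thm:equi}$(iii)$ provides one improvement path that spares some agent. It says nothing about the other paths.

\medskip\noindent
\textbf{Open problem:} For which $q\leq1/m$ is some equitable network with $m$ products $\exists s$-vulnerable by means of a completing expansion?

\end{document}
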